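# How Many Signals Does Markov Persuasion Need? Tight Bounds for Participation Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In Markov persuasion for online federated learning, a server offers a reward and signals network conditions to clients, who then join or decline. The MOVE framework makes this design problem finite by rounding posterior costs to a grid, and a grid of $K$ costs can lose order $1/K$. We determine the unavoidable loss when the server may use only $K$ signals per state. Suppose an episode has at most $N$ clients, costs and rewards lie in $[0,1]$, and the participation probability is $L$-Lipschitz in cost, with $1\le L\le\infty$. Measure loss by the largest of the excess payment and the two constraint violations. Its worst-case value is, up to absolute constants,

$$\min\Big\{N,\ \frac{N^{3/2}}{K},\ \frac{N^{3/2}\log(2L)}{K^2}\Big\}.$$

The upper bound needs neither smoothness nor monotonicity, and does not depend on the number of states or network conditions. The lower bound holds for payment alone. The quadratic rate relies on the client's decision being binary: with three actions, a Lipschitz response can force a loss of order $K^{-4/3}$.

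## 1 Introduction

A federated learning server often knows more about the network than an arriving client does. MOVE (Anonymous, 2027) uses this advantage to lower payments. The server commits to a reward and a disclosure rule, the client responds to the posterior expected cost, and the response moves the network to its next state. MOVE shows that each posterior may be supported on two of the $m$ network conditions. It then places posterior costs on a grid of width $h$, at an error of $O(h)$.

This leaves open how compact a good mechanism can be. Pairwise posteriors need at least $m/2$ signals when the prior has full support. Pooling all signals in a grid cell leaves $K=1/h$ signals, and the rounding argument bounds the resulting loss by $O(N^2L/K)$. We show that this bound can be improved in all three parameters, and we find where the improvement stops.

Three obstacles stand in the way. *(i) Nonsmooth responses.* Pooling two signals moves the posterior cost to a new point, where a Lipschitz response may be worse at first order. *(ii) Condition dependent gains.* The value of participation depends on the hidden condition through the transition kernel, so the server's payoff is not a function of the posterior cost. *(iii) Accumulation and constraints.* One decision can change the remaining payment by order $N$, there are $N$ decisions, and three quantities must be controlled together.

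We avoid the first obstacle by pooling parts of two signals *into a third*, in proportions that keep its cost fixed. The loss from this step is proportional to an increment of a single sequence. These increments telescope even when the gains oscillate, which removes the second obstacle. A variance argument and a separation argument handle the third. Our contributions are as follows.

- We prove that every mechanism can be compressed to $K$ signals per state at the loss displayed above, keeping its reward (Theorem 1).
- We prove a matching lower bound for all $K$, $N$ and $L$, using $2K$ conditions and a single reward (Theorem 2). This determines the number of signals needed for accuracy $h$ (Corollary 1).
- For fixed $N$, state count and finite $L$, we show that $\widetilde\Theta(\min\{m,(T/m)^{1/4}\})$ signals are necessary and sufficient to retain MOVE's guarantee over $T$ episodes (Corollary 2).
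- We show that the quadratic rate fails for every prescribed grid, and for clients with three actions (Propositions 2 and 3).

## 2 Related Work

**Persuasion with Limited Communication.** Dughmi et al. (2016) and Gradwohl et al. (2022) study the computation of schemes with few signals and give multiplicative guarantees. Aybas and Turkel (2019) bound the value of one more signal. Lyu et al. (2023) characterize optimal finite schemes when payoffs depend on the posterior mean. Bacchiocchi et al. (2026) compare interval partitions with general schemes that use the same number of signals.

Losses of order $K^{-2}$ are classical in quantization (Gray & Neuhoff, 1998), priority service (Wilson, 1989) and auctions (Blumrosen et al., 2007). Those results exploit a smooth or convex objective. We know of no earlier bound of this order for general Lipschitz responses, even with one client. The one-client part of our lower bound is a standard quantization argument.

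**Pairwise and Markov Persuasion.** Rayo and Segal (2010) study the one-client problem of Section 4.1 with a linear response, and show that pooling two states at a time suffices. Kolotilin et al. (2025) extend this to general one-dimensional actions. Both derive structure from the absence of profitable local poolings. Lemma 1 examines such a pooling, and we bound its cost when it is unprofitable. Wu et al. (2022) and Bacchiocchi et al. (2025) study Markov persuasion with best responding receivers, where one signal per action suffices. That reduction is unavailable for MOVE's probabilistic response.

We borrow three further ideas. The counting in Lemma 2 resembles the proof that a convex polygon has a small triangle of consecutive vertices (Rényi & Sulanke, 1963). Lemma 3 adapts the total variance argument of Azar et al. (2013). Mixing occupancy measures is standard for constrained Markov decision processes (Altman, 1999).

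Table 1: Worst-case loss with $K$ signals. The second and last rows have $N=1$ and constant $L$.

| Setting | Loss | Source |
|---|---|---|
| Rounding posterior costs | $O(N^2L/K)$ | MOVE's grid argument |
| Any prescribed set of $K$ costs | $\Omega(1/K)$ | Proposition 2 |
| Lipschitz response | $\Theta(\min\{N,\,N^{3/2}/K,\,N^{3/2}\log(2L)/K^2\})$ | Theorems 1, 2 |
| Arbitrary response | $\Theta(\min\{N,\,N^{3/2}/K\})$ | Theorems 1, 2 |
| Three client actions | $\Omega(K^{-4/3})$ | Proposition 3 |

## 3 Participation Control with Few Signals

### 3.1 System Model

We use MOVE's model, with costs and rewards normalized to $[0,1]$. The finite state set $\mathcal X$ is layered. An episode starts at $x_0$ and reaches the terminal state $x_\dagger$ after at most $N$ arrivals. A *mechanism* $\pi=(\gamma,\rho)$ consists of a reward $\gamma\in[\underline\gamma,\overline\gamma]$ and a signaling rule $\rho_x$, with finitely many signals, at each state $x$.

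At state $x$, the server observes one of $m$ conditions, $\tau\sim\lambda(\cdot\mid x)$, and sends $s\sim\rho_x(\cdot\mid\tau)$. The client computes the posterior mean $\bar\kappa_x(s)$ of the cost $\kappa(\tau)$. It participates ($a=1$) with probability $p(\gamma,\bar\kappa_x(s))$, independently of $\tau$ given $s$. The next state is drawn from $P(\cdot\mid x,\tau,a)$.

**Assumption 1.** *For each $\gamma$, the map $p(\gamma,\cdot):[0,1]\to[0,1]$ is $L$-Lipschitz, where $L\in[1,\infty]$. The case $L=\infty$ imposes no condition.*

### 3.2 Problem Formulation

Let $p_0(x)$ be the participation probability at $x$ under reward $\gamma$ without disclosure. Summing over the arrivals of an episode, define

$$C(\pi)=\mathbb E\sum_n\gamma a_n,\qquad G(\pi)=\mathbb E\sum_n(q_{\min}-a_n),\qquad B(\pi)=\mathbb E\sum_n\gamma\,(a_n-p_0(x_n)).$$

These are the payment, the participation deficit and the Bayes benefit residual. The benchmark is

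$$C^*=\inf\{C(\pi):G(\pi)\le0,\ B(\pi)\le0\}.$$

As in MOVE, we assume that $p_0(x)\ge q_{\min}$ at reward $\overline\gamma$ for every $x$, so the benchmark is feasible. Finite signal sets lose nothing here, since Carathéodory's theorem reproduces any attainable law of $(\tau,a)$ at a state with finitely many signals.

**Definition 1.** *A $K$-signal mechanism uses at most $K$ signals at each state. The loss of a mechanism is $\max\{C(\pi)-C^*,\,G(\pi),\,B(\pi)\}$.*

Throughout, we write

$$\alpha_K:=\min\Big\{\frac1K,\ \frac{\log_2(2L)}{K^2}\Big\},\qquad \mathcal R(K,N,L):=\min\{N,\ N^{3/2}\alpha_K\}.$$

Note that $\alpha_K\ge K^{-2}$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, which we have not optimized.

## 4 A Framework for Compressing Signals

### 4.1 Local Pooling

Fix a state and a reward, and put $f=p(\gamma,\cdot)$. Suppose that participation in condition $\tau$ gains the server $\Delta(\tau)$. Signal $j$ is described by its probability $w_j>0$, its posterior cost $k_j$ and its posterior mean gain $d_j$. With $p_j=f(k_j)$, the server's value is

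$$U=\sum_j w_jp_jd_j .$$

A *garbling* relabels signals at random. It yields another signaling rule, whose costs and gains are the corresponding weighted averages. Pooling signals of equal cost leaves $U$ unchanged, so we may assume $k_1<\dots<k_n$. For $j<n$, define

$$\ell_j=k_{j+1}-k_j,\qquad \nu_j=\frac{p_{j+1}-p_j}{\ell_j},\qquad M_j=\nu_j\,d_j\,d_{j+1}.$$

**Lemma 1.** *Let $1<j<n$ and $d_j\ne0$. Some garbling removes signal $j-1$ or $j+1$, preserves the cost of every remaining signal, and lowers $U$ by exactly*

$$\min\{w_{j-1}\ell_{j-1},\,w_{j+1}\ell_j\}\cdot\frac{M_j-M_{j-1}}{d_j}.\tag{1}$$

For positive gains, either some removal is free or $(M_j)$ is increasing. Thus $(M_j)$ does the work that the derivative does for a convex objective, although neither the slopes nor the gains need be monotone.

### 4.2 Compression at One State

Repeated pooling is cheap when the gains are comparable.

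**Lemma 2.** *Consider signals of total probability $W$. Suppose their gains have a common sign and satisfy $D\le|d_j|\le2D$, where $D>0$, and their responses lie in an interval of length $\beta>0$. For each integer $b\ge1$, they can be garbled into at most $b+1$ signals while lowering $U$ by at most*

$$68\,WD\beta\,\min\Big\{\frac1b,\ \frac{2\operatorname{arsinh}(4L/\beta)}{b^2}\Big\}.$$

Grouping signals by gain and by response extends this to every rule.

**Proposition 1.** *Suppose $|d_j|\le\bar d$ for all $j$, and let $\sigma^2=\sum_jw_jp_j(1-p_j)d_j^2$. For each integer $b\ge1$, some garbling has at most $c_1b$ signals and lowers $U$ by at most*

$$c_2\,\alpha_b\,(\sigma+\bar d/b^2).$$

### 4.3 Compression Across an Episode

Gains can be of order $N$ at each of $N$ arrivals, which suggests a loss of order $N^2\alpha_b$. However, $\sigma^2$ is the variance that the client's decision contributes to the return, and the total variance is $O(N^2)$. This saves a factor of $\sqrt N$.

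**Lemma 3.** *Fix a mechanism $\pi$ and a stage payoff $r(x,\tau,a)\in[-1,1]$. Let $\alpha_b\sqrt N\le1$. Some mechanism with the same reward and at most $c_1b$ signals per state has expected total payoff at least that of $\pi$ minus $c_3N^{3/2}\alpha_b$.*

## 5 Theoretical Analysis

### 5.1 Compression Guarantee

**Theorem 1.** *Let $\Phi_1,\Phi_2,\Phi_3$ be expected totals of stage costs in $[-1,1]$ that depend on $(x,\tau,a)$. Under Assumption 1, for every mechanism $\pi$ and every $K\ge1$, there is a $K$-signal mechanism $\pi'$ with the same reward such that*

$$\Phi_i(\pi')\le\Phi_i(\pi)+c\,\mathcal R(K,N,L),\qquad i=1,2,3.$$

*If $K\ge4m$, the additive term can be replaced by any positive number.*

The theorem applies to $(C,G,B)$ at the reward of $\pi$. Taking $\pi$ feasible and nearly optimal shows that every instance has a $K$-signal mechanism with loss $O(\mathcal R(K,N,L))$.

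### 5.2 Matching Lower Bound

**Theorem 2.** *For all integers $K,N\ge1$ and all $L\in[1,\infty]$, there is an instance with $2K$ conditions, the single reward $\gamma=1$, $q_{\min}=1/4$ and a nonincreasing response satisfying Assumption 1, in which every $K$-signal mechanism satisfies*

$$C(\pi)\ge C^*+10^{-5}\,\mathcal R(K,N,L).$$

This bound holds even for mechanisms that ignore both constraints. Together, the two theorems give the signal complexity of the model.

**Corollary 1.** *For $0<h\le c_0N$, the least $K$ for which every instance with $m$ conditions has a $K$-signal mechanism of loss at most $h$ is*

$$\Theta\Big(\min\Big\{m,\ \frac{N^{3/2}}h,\ N^{3/4}\sqrt{\frac{\log(2L)}h}\Big\}\Big).$$

### 5.3 Online Learning Guarantee

In MOVE's online protocol, $\lambda$ and $P$ are unknown, and clients use a published empirical prior. The response is Lipschitz in both arguments. Let $R_T$ be the payment pseudo regret against $C^*$, and let $V_T^{\rm P}$ and $V_T^{\rm B}$ be the positive parts of the cumulative constraint residuals. For fixed $N$, $|\mathcal X|$ and $L$, MOVE bounds all three by $\widetilde O(\sqrt{mT})$.

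**Corollary 2.** *Fix $N$, $|\mathcal X|$, $L<\infty$ and $\delta\in(0,1)$. In MOVE's protocol, each of the following holds with probability at least $1-\delta$.*

*(i) An algorithm that uses $K$-signal mechanisms achieves*

$$\max\{R_T,V_T^{\rm P},V_T^{\rm B}\}\le\widetilde O(\sqrt{mT})+O(T/K^2).$$

*The second term can be dropped if $K\ge4m$.*

*(ii) If $m\ge2K$, there is an instance with one arrival per episode on which any algorithm that uses $K$-signal mechanisms has*

$$R_T\ge\frac{T}{600K^2}-\widetilde O(\sqrt{mT}).$$

For $m\le T$, retaining MOVE's rate therefore takes $\min\{m,(T/m)^{1/4}\}$ signals, up to constant and logarithmic factors. This quantity never exceeds $T^{1/5}$.

## 6 Examples

### 6.1 Prescribed Grids

The posterior costs in Theorem 1 depend on the instance. This is necessary, so MOVE's first order error is inherent in fixing a grid.

**Proposition 2.** *For every set $\Gamma\subset[0,1]$ of at most $K$ points, there is an instance with $N=L=1$ and $m=2$ in which every mechanism whose posterior costs lie in $\Gamma$ pays at least $C^*+1/(8K+8)$.*

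### 6.2 Three Client Actions

Lemma 1 uses the fact that both the response and the gain are scalars. The quadratic rate fails once they are vectors.

**Proposition 3.** *Consider one client with three actions, chosen with probabilities that are $2$-Lipschitz in the posterior cost, and a server payoff $Q(\tau,a)\in[0,1]$. For each $K$, there is such an instance in which every $K$-signal rule earns $\Omega(K^{-4/3})$ less than full disclosure.*

## 7 Conclusion

We determined the worst-case loss from limiting the number of signals in MOVE's model, up to absolute constants. The loss decays quadratically in the number of signals, depends only logarithmically on the steepness of the response, and grows as $N^{3/2}$ with the horizon until it saturates. Like MOVE, our upper bound allows small constraint violations. We have not addressed the running time of compression under constraints, and the exact rate for three or more actions remains open.

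## A Appendix

### A.1 Proof of Lemma 1

Let $u=\min\{w_{j-1}\ell_{j-1},w_{j+1}\ell_j\}$. Relabel mass $u/\ell_{j-1}$ of signal $j-1$ and mass $u/\ell_j$ of signal $j+1$ as signal $j$. This exhausts at least one of the two neighbors.

The relabeled masses have first moments $-u$ and $u$ about $k_j$, so signal $j$ keeps its cost. Any remainder of a neighbor keeps its posterior. The relabeled masses now receive response $p_j$, so $U$ falls by

$$\frac u{\ell_{j-1}}(p_{j-1}-p_j)d_{j-1}+\frac u{\ell_j}(p_{j+1}-p_j)d_{j+1}
=u\,(\nu_jd_{j+1}-\nu_{j-1}d_{j-1})=u\,\frac{M_j-M_{j-1}}{d_j}.\qquad\square$$

### A.2 Proof of Lemma 2

Replacing $(f,d)$ by $(1-f,-d)$ changes $U$ by $-\sum_jw_jd_j$, which is invariant under garbling. We may therefore assume that the gains are positive.

First pool signals of equal cost. The step in Lemma 1 preserves total probability, creates no new cost, and replaces gains only by averages of gains. It therefore preserves the hypotheses. Put $\Lambda'=2\operatorname{arsinh}(4L/\beta)$. We show that from $n\ge3$ signals, one can be removed at a loss of at most

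$$34\,WD\beta\,\frac{\min\{n-2,\ \Lambda'\}}{(n-2)^3}.\tag{2}$$

If $M_j\le M_{j-1}$ for some $j$, Lemma 1 removes a signal at no loss. Suppose instead that $(M_j)$ is increasing. Since $\nu_j$ has the sign of $M_j$, the responses are first nonincreasing and then increasing. Hence

$$\sum_j\ell_j|\nu_j|\le2\beta.\tag{3}$$

Set $\mu=D^2\beta$ and $\psi_j=\operatorname{arsinh}(M_j/\mu)$. For $1<j<n$, define

$$X_j=w_{j-1}+w_{j+1},\qquad Y_j=\beta\ell_j+4\ell_{j-1}|\nu_{j-1}|+4\ell_j|\nu_j|,\qquad Z_j=\min\{1,\psi_j-\psi_{j-1}\}.$$

The derivative of $M=\mu\sinh\psi$ is $\sqrt{\mu^2+M^2}\le\mu+|M|$. The mean value theorem and the triangle inequality give

$$M_j-M_{j-1}\le(\mu+|M_{j-1}|+|M_j|)\,Z_j .$$

The minimum in (1) is at most $X_j\min\{\ell_{j-1},\ell_j\}$. Also, $|M_i|\le4D^2|\nu_i|$ for all $i$, and $d_j\ge D$. So the loss (1) is at most $D\,X_jY_jZ_j$.

We now bound the three sums. Clearly $\sum_jX_j\le2W$. By (3) and $\sum_j\ell_j\le1$, we have $\sum_jY_j\le17\beta$. Since $|M_i|/\mu\le4L/\beta$, telescoping gives $\sum_jZ_j\le\min\{n-2,\Lambda'\}$.

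The smallest of the $n-2$ products $X_jY_jZ_j$ is at most their geometric mean. By the AM–GM inequality, this is at most the product of the three arithmetic means. This proves (2).

Repeat until at most $b+1$ signals remain. Each value $n-2\ge b$ occurs at most once. The lemma follows from $\sum_{i\ge b}i^{-2}\le2/b$ and $\sum_{i\ge b}i^{-3}\le2/b^2$. $\square$

### A.3 Proof of Proposition 1

Assume $\bar d>0$, and put $\varsigma=2\sigma+\bar d/b^2$. Pool all signals with $|d_j|<\varsigma/b^2$ into one. Responses change by at most one, so this loses at most $\varsigma/b^2\le\alpha_b\varsigma$.

Classify each remaining signal by four attributes:

- the sign of $d_j$;
- whether $p_j\le1/2$;
- the integer $i$ with $2^i\varsigma\le|d_j|<2^{i+1}\varsigma$;
- the largest integer $r\le r_0:=1+\lceil4\log_2b\rceil$ with $\min\{p_j,1-p_j\}\le2^{-r}$.

Here $r\ge1$. Since $\varsigma/b^2\le|d_j|\le\bar d\le b^2\varsigma$, we have $|i|\le2\log_2b+1$. So there are $O(\log^2(2b))=O(b)$ nonempty classes.

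A class of total probability $W$ satisfies the hypotheses of Lemma 2 with $D=2^i\varsigma$ and $\beta=2^{-r}$. For each of its signals, $\beta\le4p_j(1-p_j)$ if $r<r_0$, and $\beta\le b^{-4}$ if $r=r_0$. Therefore

$$W\beta D^2\le4\sigma^2+\bar d^{\,2}b^{-4}\le\varsigma^2 .$$

Together with $W\le1$, this gives

$$WD\beta\le\varsigma\min\{2^{i-r},\,2^{-i}\}\le\varsigma\,2^{-g/3},\qquad g:=r+|i|.\tag{4}$$

For $i\le0$, the last step uses the first term of the minimum. For $i>0$, it uses the geometric mean of the two terms with weights $1/3$ and $2/3$.

Apply Lemma 2 to this class with $b_g=\lceil b\,2^{-g/12}\rceil$. We have

$$2\operatorname{arsinh}(4L2^r)\le2\ln(9L2^r)\le6g\log_2(2L).$$

So the minimum in Lemma 2 is at most $6g\,2^{g/6}\alpha_b$. At most $8g$ classes share a value of $g$. By (4), the total loss is at most

$$\alpha_b\varsigma\Big(1+68\cdot48\sum_{g\ge1}g^22^{-g/6}\Big)=O(\alpha_b\varsigma).$$

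Each nonempty class keeps at most $b\,2^{-g/12}+2$ signals. The total number is therefore at most $1+b\sum_{g\ge1}8g\,2^{-g/12}+O(b)=O(b)$. $\square$

### A.4 Proof of Lemma 3

**Construction.** We build $\pi'$ and its value function $V$ backwards through the layers, with $V(x_\dagger)=0$. At state $x$, put

$$Q(x,\tau,a)=r(x,\tau,a)+\sum_{x'}P(x'\mid x,\tau,a)V(x'),\qquad\Delta_x(\tau)=Q(x,\tau,1)-Q(x,\tau,0).$$

Then $|\Delta_x|\le2N$. Under any rule, the expectation of $Q$ is $\mathbb E_\lambda Q(x,\tau,0)+U$, where $U$ is computed with gains $\Delta_x$.

Let $\rho'_x$ be the garbling of $\rho_x$ from Proposition 1, and let $V(x)$ be the expectation of $Q$ under $\rho'_x$. Let $A(x)$ be the expectation of $Q$ under $\rho_x$, minus $V(x)$. With $\sigma(x)$ computed from $\rho_x$,

$$A(x)\le c_2\alpha_b\big(\sigma(x)+2N/b^2\big).\tag{5}$$

**Variance.** Run the *original* mechanism $\pi$. Treat $x_\dagger$ as absorbing, with zero payoff and $A=\sigma=0$. Let $\mathcal F_n$ be the history through $x_n$, and define

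$$\xi_n=\sum_{i<n}r(x_i,\tau_i,a_i)+V(x_n)-N\in[-2N,0].$$

Then $\mathbb E[\xi_{n+1}-\xi_n\mid\mathcal F_n]=A(x_n)$. The payoff of $\pi$ exceeds that of $\pi'$ by $\mathbb E\xi_N-\xi_0$, which is at most

$$H:=\sum_{n<N}\mathbb E\,[A(x_n)]_+ .$$

Given signal $j$, the action is independent of $\tau$. So the conditional means of $\xi_{n+1}$ under the two actions differ by $d_j$. The law of total variance gives $\operatorname{Var}(\xi_{n+1}\mid\mathcal F_n)\ge\sigma(x_n)^2$. Hence

$$\mathbb E[\xi_{n+1}^2-\xi_n^2\mid\mathcal F_n]\ \ge\ \sigma(x_n)^2+2\xi_nA(x_n)\ \ge\ \sigma(x_n)^2-4N[A(x_n)]_+ .$$

Summing yields $\sum_n\mathbb E\,\sigma(x_n)^2\le4N^2+4NH$. By the Cauchy–Schwarz inequality,

$$\sum_n\mathbb E\,\sigma(x_n)\le2N^{3/2}+2N\sqrt H .$$

**Conclusion.** Since $b^{-2}\le\alpha_b\le N^{-1/2}$, summing (5) gives

$$H\le c_2\alpha_b\big(4N^{3/2}+2N\sqrt H\big)\le4c_2\alpha_bN^{3/2}+\frac H2+2c_2^2\alpha_b^2N^2 .$$

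Using $\alpha_b\sqrt N\le1$ once more, we obtain $H\le(8c_2+4c_2^2)N^{3/2}\alpha_b$. $\square$

### A.5 Proof of Theorem 1

**Trivial range.** No disclosure changes each $\Phi_i$ by at most $2N$. If $K<4c_1$, then $\alpha_K\ge1/(16c_1^2)$, so $\mathcal R=\Omega(N)$ and no disclosure suffices.

Otherwise set $b=\lfloor K/(4c_1)\rfloor$, so that $\alpha_b\le64c_1^2\alpha_K$. If $\alpha_b\sqrt N>1$, again $\mathcal R=\Omega(N)$. We may thus assume $\alpha_b\sqrt N\le1$. Then $\varepsilon:=c_3N^{3/2}\alpha_b=O(\mathcal R)$.

**Separation.** Let $\mathcal K\subset\mathbb R^3$ be the convex hull of the vectors $\Phi(\pi')$, over mechanisms with the reward of $\pi$ and at most $c_1b$ signals per state. Suppose that $\mathcal K$ misses the open set

$$\{v:\ v_i<\Phi_i(\pi)+2\varepsilon\ \text{ for all } i\}.$$

A separating hyperplane then gives a probability vector $\omega$ with $\omega\cdot v\ge\omega\cdot\Phi(\pi)+2\varepsilon$ for all $v\in\mathcal K$. This contradicts Lemma 3 for the stage payoff whose expected total is $-\omega\cdot\Phi$.

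By Carathéodory's theorem, there are therefore four such mechanisms $\pi^1,\dots,\pi^4$ and a probability vector $\theta$ with

$$\sum_l\theta_l\Phi_i(\pi^l)<\Phi_i(\pi)+2\varepsilon\qquad\text{for all }i.$$

**Mixing.** Let $q^l(x)$ be the probability that $\pi^l$ visits $x$. Define $\pi'$ as follows. At $x$, draw $l$ with probability proportional to $\theta_lq^l(x)$, independently of $\tau$. Then draw $s\sim\rho^l_x(\cdot\mid\tau)$ and send $(l,s)$. If all four weights vanish, disclose nothing.

The signal $(l,s)$ induces the same posterior as $s$ does under $\pi^l$. By induction over layers, the occupancy of $(x,\tau,a)$ under $\pi'$ is the $\theta$-average of the four occupancies. Thus $\Phi(\pi')=\sum_l\theta_l\Phi(\pi^l)$, and $\pi'$ uses at most $4c_1b\le K$ signals per state.

**The case $K\ge4m$.** In the construction of Appendix A.4, replace the garbling as follows. Keep the posteriors of $\rho_x$, and maximize $U$ over nonnegative weights under which they average to $\lambda(\cdot\mid x)$. This linear program has $m$ equality constraints, so it has an optimal solution with at most $m$ positive weights. Bayes' rule implements that solution, and $A(x)\le0$.

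Lemma 3 then holds with $m$ signals and no loss. The separation and mixing steps apply with any $\varepsilon>0$. $\square$

### A.6 Proof of Theorem 2

**One arrival.** Let $\Lambda=\min\{K,\log_2(2L)\}$, so that $\alpha_K=\Lambda/K^2$. Take a uniform prior on $2K$ conditions, and set

$$1-\kappa(\tau_i)=y_i:=2^{-\Lambda i/(2K)},\qquad f(k)=\frac12+\frac{\log_2\max\{1-k,\,2^{-\Lambda}\}}{4\Lambda}.$$

The function $f$ is nonincreasing and takes values in $[1/4,1/2]$. It is concave on the convex hull of the costs. Its Lipschitz constant is at most $2^\Lambda/(4\Lambda\ln2)\le L$.

Let $p^*=\mathbb Ef(\kappa)$ be the participation probability under full disclosure. Consider a rule with at most $K$ signals. Put $\bar y_s=\mathbb E[y\mid s]$ and $t=\ln(y/\bar y_s)$. Since $\mathbb E e^t=1$,

$$\mathbb Ef(\bar\kappa(s))-p^*=\frac{\mathbb E[e^t-1-t]}{4\Lambda\ln2}.$$

The numbers $\ln y_i$ have spacing $\eta=\Lambda\ln2/(2K)<1$. Each $\ln\bar y_s$ is at distance less than $\eta/2$ from at most one of them. So at least half of the conditions have $|t|\ge\eta/2$, whichever signal is sent.

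For these conditions $e^t-1-t\ge\eta^2/12$, and the expression is always nonnegative. Therefore

$$\mathbb Ef(\bar\kappa(s))-p^*\ \ge\ \frac{\eta^2}{96\Lambda\ln2}\ \ge\ \epsilon:=\frac{\alpha_K}{600}.\tag{6}$$

For $N=1$, full disclosure satisfies $G\le0$ because $f\ge1/4$, and $B\le0$ by Jensen's inequality. So $C^*\le p^*$, and (6) proves the theorem.

**Amplification.** For $N\ge2$, put $n=\lfloor N/2\rfloor\ge N/3$. The first $n$ arrivals use the prior above, and the state records the number of participants so far. Let $S$ be this number after $n$ arrivals. The episode then continues with probability

$$\chi(S)=\min\Big\{1,\ \max\Big\{0,\ \frac12+\frac{S-np^*}{8\sqrt n}\Big\}\Big\},$$

and otherwise ends. If it continues, $N-n$ further clients arrive, each in condition $\tau_1$ with certainty. Their expected payment is a number $F\ge N/8$ that no signal can change. Hence

$$C=\mathbb E[S+F\chi(S)].$$

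Full disclosure is feasible as before, and gives $S\sim\operatorname{Bin}(n,p^*)$. Under a $K$-signal mechanism, (6) holds at each of the first $n$ arrivals, conditionally on the past. So $S$ stochastically dominates $\operatorname{Bin}(n,p^*+\epsilon)$.

Let $p^*\le u\le p^*+\min\{\epsilon,n^{-1/2}\}$ and $S'\sim\operatorname{Bin}(n-1,u)$. Then $|\mathbb ES'-np^*|\le2\sqrt n$. By Chebyshev's inequality, with probability at least $3/4$, both $S'$ and $S'+1$ lie within $4\sqrt n$ of $np^*$. Thus

$$\frac{d}{du}\,\mathbb E\chi(\operatorname{Bin}(n,u))=n\,\mathbb E[\chi(S'+1)-\chi(S')]\ge\frac{3\sqrt n}{32}.$$

Since $\chi$ is nondecreasing, integrating over $u$ gives

$$C(\pi)-C^*\ge\frac{3N}{256}\min\{1,\ \epsilon\sqrt n\}\ge10^{-5}\min\{N,\ N^{3/2}\alpha_K\}.\qquad\square$$

### A.7 Proof of Corollary 1

Put $K_h=\min\{N^{3/2}/h,\ N^{3/4}\sqrt{\log_2(2L)/h}\}$ and $c_0=10^{-6}$. Then $K_h\ge1$.

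For the upper bound, apply Theorem 1 to a feasible mechanism with payment at most $C^*+h/2$. The additive term is at most $h/2$ once $K\ge4m$, or once $K$ exceeds a sufficiently large constant times $K_h$.

For the lower bound, let $K\le\min\{m/2,\ 10^{-6}K_h\}$. Then $10^{-5}\mathcal R(K,N,L)>h$. Theorem 2 applies after padding its instance with conditions of prior probability zero. $\square$

### A.8 Proof of Corollary 2

**Part (i).** We use two facts from the analysis of MOVE, run with grid width $T^{-1/2}$. In episode $t$, MOVE selects a mechanism and a planning model $(\widehat\lambda_t,\widetilde P_t)$. Its bonus $\mathfrak b_t$ is the expected total, in that model, of a function of $(x,\tau,a)$. This function is $O(1)$ for fixed $N$ and $L$. With probability at least $1-\delta$, the following hold.

1. In the planning model, the selected mechanism makes each of
$$C-C^*-\overline\gamma\,\mathfrak b_t,\qquad G-(1+q_{\min})\mathfrak b_t,\qquad B-\overline\gamma\,\mathfrak b_t$$
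at most $O(T^{-1/2})$. See Theorem 1 and Eqs. (10), (11) and (60) of MOVE.

2. For the mechanisms that are played, the executed values of $C$, $G$ and $B$ differ from their planning values by at most $2\mathfrak b_t$. Moreover, $\sum_t\mathfrak b_t=\widetilde O(\sqrt{mT})$. See Lemma 5 and Eq. (59) of MOVE. Their proofs use only that the mechanism and $\widetilde P_t$ are chosen before episode $t$, with $\widetilde P_t$ in the confidence set.

Apply our Theorem 1 in the planning model to the three quantities in the first fact, after dropping the constant $C^*$ and rescaling by a constant. Play the resulting $K$-signal mechanism. Each quantity increases by $O(K^{-2})$, or by at most $1/T$ when $K\ge4m$. Summing over episodes and using the second fact proves (i).

**Part (ii).** Use the instance of Theorem 2 with $N=L=1$, padded to $m$ conditions. By (6), every $K$-signal rule pays at least $C^*+1/(600K^2)$ when the client uses the true prior.

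By Eq. (25) of MOVE, using $\widehat\lambda_t$ instead changes the posterior cost by at most $\|\lambda-\widehat\lambda_t\|_1$ in expectation. Since $f$ is $1$-Lipschitz, the payment changes by at most the same amount. The only state is visited in every episode, so Lemma 3 of MOVE bounds the sum of these errors by $\widetilde O(\sqrt{mT})$ with probability at least $1-\delta$. $\square$

### A.9 Proofs of Propositions 2 and 3

**Proposition 2.** Choose $k_0\in(0,1)$ at distance at least $1/(2K+2)$ from $\Gamma$. Take costs $0$ and $1$ with prior mean $k_0$, the single reward $\gamma=1$, $q_{\min}=1/4$, and

$$f(k)=\tfrac14+\tfrac12[k_0-k]_+ .$$

No disclosure is feasible and pays $1/4$. Posterior costs average to $k_0$, so any rule pays $\frac14+\frac14\mathbb E|\bar\kappa-k_0|$. If its posterior costs lie in $\Gamma$, this is at least $\frac14+\frac1{8K+8}$. $\square$

**Proposition 3.** Let $n=\lceil(2K)^{1/3}\rceil$. The conditions are the $n^3$ equally likely pairs $(i,j)$ with $0\le i<n^2$ and $0\le j<n$. Set $\theta=j/(2n)$ and $\kappa=(i+\theta)/n^2$. Actions $0,1,2$ give the server $0,1,\theta$, respectively.

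Let $\psi(k)$ be the distance from $n^2k$ to the nearest integer. Actions $1$ and $2$ have probabilities

$$f_1(k)=\frac14\Big(1+k^2-\frac{\psi(k)^2}{n^2}\Big),\qquad f_2(k)=\frac{\psi(k)}{2n^2}.$$

These functions and $1-f_1-f_2$ are nonnegative and $2$-Lipschitz.

Put $z=(\kappa,\theta/n)$. A signal with posterior means $\bar\kappa$, $\bar\theta$ and $\bar z$ earns

$$f_1(\bar\kappa)+\bar\theta f_2(\bar\kappa)=\frac14\Big(1+\|\bar z\|^2-\frac{(\bar\theta-\psi(\bar\kappa))^2}{n^2}\Big).$$

Under full disclosure the last term vanishes, because $\psi(\kappa)=\theta$. Any rule therefore loses at least $\frac14\mathbb E\|z-\bar z\|^2$.

The $n^3\ge2K$ points $z$ are pairwise at distance at least $1/(2n^2)$. So at least half of them are at distance at least $1/(4n^2)$ from all of the at most $K$ posterior means. The loss is at least $1/(128n^4)=\Omega(K^{-4/3})$. $\square$
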